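# Unbiased Whitening or: Ill-Conditioning Costs Just-in-Time Adaptation at Most $(\log\log\kappa)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenfeld, Ravikumar and Risteski (2022) adapt a linear predictor to a new domain by whitening with $n$ unlabeled test samples. For Gaussian features with dimension $d$, condition number $\kappa$ and latent mean of norm $\rho$, they bound the excess risk by order $\kappa^3d^2(1+\rho^2)/n$. We determine how far this can be improved. For Gaussian latents the minimax risk is $(1+o(1))\big(\frac dn+\frac{\rho^2}{n-d}\big)$, with no restriction on $\kappa$. The upper bound rests on an exactly unbiased estimator of the whitening matrix, and plug-in whitening cannot attain it. For sub-Gaussian latents the condition number does matter. Once $n$ exceeds $d$ by a polylogarithmic factor, the minimax risk has order $(d+\rho^2L^2)/n$, where $L\asymp\min\{\log\log\kappa,\log d\}$. The lower bound comes from a mixture of two Gaussians.

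## 1 Introduction

Domain-Adjusted Regression (DARE; Rosenfeld et al., 2022) treats each domain as a linear distortion of a shared latent space and undoes the distortion by whitening. Whitening needs no labels, so it can be done at test time. The authors call this *just-in-time unsupervised domain adaptation* (JIT-UDA).

Their guarantee requires $n\gtrsim d^2\lambda_{\max}/\lambda_{\min}^3$ samples, where the $\lambda$'s are eigenvalues of the feature covariance. When $\lambda_{\max}=1$ this reads $n\gtrsim\kappa^3d^2$. They suggest that having $n\ll d^2$ may explain the method's modest empirical results in this setting. Deep features are both high-dimensional and ill-conditioned, so it matters which of these costs belong to the problem itself. We give matching upper and lower bounds that answer this question.

**For Gaussian latents, neither cost is necessary.** The minimax risk over all covariances is asymptotically $d/n+\rho^2/(n-d)$, including the constant. The main tool is an unbiased estimator of $\Sigma^{-1/2}$ whose relative variance is at most $1/(n-d-4)$ in every pair of directions.

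**For plug-in whitening, the $d^2$ is real.** However it is rescaled, the inverse square root of the sample covariance incurs risk $\gtrsim\rho^2d^2/n^2$. It can be rate-optimal for every mean shift only if $n\gtrsim d^2$.

**Beyond Gaussian latents, conditioning has an unavoidable but very small cost.** The DARE model allows general latent distributions. For sub-Gaussian ones, ill-conditioning multiplies the mean term by exactly the order $\min\{\log\log\kappa,\log d\}^2$ and leaves the other term alone.

## 2 The Model of Distribution Shift

A domain generates features and responses as
$$x=A\epsilon,\qquad \epsilon=z+b,\qquad y=\beta^\top\epsilon+\eta .$$
Here $z\in\mathbb R^d$ has mean zero and identity covariance, $\|b\|\le\rho$, and $\eta$ is independent centered noise. The matrix $A$ is symmetric positive definite, so the feature covariance is $\Sigma=A^2$. We assume $d\ge3$ throughout.

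Until Section 4.3, $\beta$ is a known unit vector. The learner sees $n$ unlabeled samples and outputs any function $f$, linear or not. Its excess risk is
$$\mathcal R(f)=\mathbb E\big(f(x)-\beta^\top A^{-1}x\big)^2,$$
averaged over the samples and a fresh query $x$. We study two minimax risks.

- $\mathcal R^*_{\rm G}$ is taken over $z\sim\mathcal N(0,I)$, all $A\succ0$ and all $\|b\|\le\rho$.
- $\mathcal R^*_{\rm SG}$ is taken over all isotropic $z$ with $\mathbb Ee^{v^\top z}\le e^{2\|v\|^2}$ for every $v$, all $A$ with $\operatorname{cond}(\Sigma)\le\kappa$, and all $\|b\|\le\rho$. We allow $\kappa=\infty$.

**Connection to the original statement.** Rosenfeld et al. identify $A$ by a condition on its singular vectors. That condition admits both $A$ and $-A$, which unlabeled data cannot distinguish. Their JIT-UDA proof works with the symmetric square root, so we adopt that convention. The vector $\mu_T$ in their bound enters their proof as the latent mean, our $b$.

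## 3 Two Debiased Whitening Matrices

Both constructions start from the classical identity
$$\Sigma^{-1/2}=\frac2\pi\int_0^\infty(\Sigma+t^2I)^{-1}\,dt.\tag{1}$$

**Gaussian latents.** Let $X$ have $\nu$ independent $\mathcal N(0,\Sigma)$ rows. Then $\Omega(X):=(\nu-d-1)(X^\top X)^{-1}$ is unbiased for $\Sigma^{-1}$. Adding independent noise turns $\Sigma$ into $\Sigma+t^2I$, so every integrand in (1) has an unbiased estimator. With $G$ a standard Gaussian matrix, define
$$\hat T=\frac2\pi\int_0^\infty\mathbb E_G\,\Omega(X+tG)\,dt.\tag{2}$$
This depends on $X$ only through $X^\top X$. When the mean is unknown, we apply it to the centered scatter matrix, and $\nu$ is the sample size minus one.

**Theorem 3.1 (Unbiased whitening).** *If $\nu\ge d+4$, then for every $\Sigma=A^2\succ0$ and all unit vectors $u,v$,*
$$\mathbb E\hat T=\Sigma^{-1/2},\qquad \operatorname{Var}(u^\top A\hat Tv)\le\frac1{\nu-d-3}.$$

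Unbiasedness is immediate. The variance bound is not, because the integral ranges over every scale in the spectrum. The proof shows that averaging over $G$ damps each entry by just the amount needed.

**General latents.** Here we expand around a pilot estimate $A_0\succ0$. Put $R_t=A_0^2(A_0^2+t^2I)^{-1}$, $S_t=A_0(A_0^2+t^2I)^{-1}$ and
$$M_k(H_1,\dots,H_k)=(-1)^k\frac2\pi\int_0^\infty R_tH_1R_tH_2\cdots R_tH_kS_t\,dt.$$
If $\Sigma=A_0(I+H)A_0$ with $\|H\|<1$, a Neumann series in (1) gives
$$A_0\Sigma^{-1/2}=I+\sum_{k\ge1}M_k(H,\dots,H).\tag{3}$$

To estimate the series, form the differences $(x_{2i-1}-x_{2i})/\sqrt2$. Let $A_0^2$ be the second-moment matrix of half of them. For each $k\le K:=\lceil\log n\rceil$, cut the other half into $k$ equal blocks, discarding any remainder. Call their second-moment matrices $\hat\Sigma_{k,l}$, and set $\hat H_{k,l}=A_0^{-1}\hat\Sigma_{k,l}A_0^{-1}-I$. Define
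$$\tilde T=A_0^{-1}\Big(I+\sum_{k=1}^KM_k(\hat H_{k,1},\dots,\hat H_{k,k})\Big).\tag{4}$$
The prediction is $x^\top\tilde T\beta$, clipped to $\pm(\rho+\sqrt n)$, or zero if $A_0$ is singular. It does not use $\kappa$.

## 4 Theoretical Analysis

### 4.1 The Minimax Risk for Gaussian Latents

**Theorem 4.1 (Sharp Gaussian risk).** *For $n\ge d+4$ and every $\rho\ge0$,*
$$\frac{d-2}{n+1}+\frac{\rho^2}{(\sqrt{n-d+3}+\pi)^2}\;\le\;\mathcal R^*_{\rm G}\;\le\;\frac d{n+1}+\frac{\rho^2+d/(n+1)}{n-d-3}.$$
*For $n\le d-2$ we have $\mathcal R^*_{\rm G}=1+\rho^2$, the worst-case risk of predicting zero.*

The ratio of the two bounds tends to one as $d\to\infty$ and $n-d\to\infty$, uniformly in $\rho$.

*Proof sketch.* For the upper bound, add the query to the batch. Whiten its deviation from the batch mean in the ordinary way, and whiten the batch mean with $\hat T$. For the lower bound, let $\beta$ point along a direction of vanishing variance. Adaptation then becomes the problem of recovering the errors of a linear regression. ∎

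The debiasing cannot be replaced by a scalar correction.

**Proposition 4.2 (Plug-in whitening).** *Let $n\ge d+4$ and let $S$ be the centered scatter matrix of the $n$ samples. For every scalar $\alpha$, the predictor $\alpha\beta^\top S^{-1/2}x$ has worst-case Gaussian risk at least $\rho^2(d-2)^2/(16n^2)$.*

For example, suppose each latent coordinate shifts by one standard deviation, so that $\rho^2=d$. Plug-in whitening needs $n\gtrsim d^{3/2}$ to have bounded risk, whereas $n\asymp d$ suffices.

### 4.2 The Price of Conditioning

Define
$$L=\log\big(e+\min\{d,\log\kappa\}\big).$$

**Theorem 4.3 (Sub-Gaussian risk).** *There is an absolute constant $C$ such that, for all $\kappa\in[4,\infty]$, $\rho\ge0$ and $n\ge CdL^4\log n$,*
$$\mathcal R^*_{\rm SG}\asymp\frac{d+\rho^2L^2}{n}.$$
*The predictor built from (4) attains this rate.*

*Proof sketch.* A relative perturbation of $\Sigma$ of size $\varepsilon$ can rotate the whitened coordinates by $\varepsilon L$, and by no larger order (Lemma B.1). The worst perturbation is spread over many directions, so Gaussian data reveal it quickly. For a mixture of two Gaussians, the same perturbation can result from changing one mixing weight by $\varepsilon$. That change is undetectable when $\varepsilon\asymp n^{-1/2}$. ∎

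**Remark 4.4.** The factor $L^2$ is caused by dependence among the latent coordinates. If they are independent, the same predictor has risk $O((d+\rho^2)/n)$ under the same condition on $n$.

**Remark 4.5.** The sample size condition holds for every $\kappa$ once $n\gtrsim d\log^5d$. We do not determine $\mathcal R^*_{\rm SG}$ in the window $d\lesssim n\lesssim dL^4\log n$.

### 4.3 Learning the Predictor from a Source Domain

We now return to the full setting of Rosenfeld et al. The vector $\beta$ is unknown, with $\|\beta\|\le1$. The learner has $n_S$ labeled samples from a source domain $(A_S,b_S)$, with noise $\mathcal N(0,\sigma^2)$, and $n_T$ unlabeled samples from the target $(A_T,b_T)$. Latents are Gaussian, $\|b_T\|\le\rho$, and $A_S,A_T,b_S$ are unrestricted.

**Theorem 4.6 (JIT-UDA).** *If $n_T\ge4d+20$ and $n_S\ge(1+\sigma^2)(4d+20)$, the minimax excess risk on the target is*
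$$\asymp\;(d+\rho^2)\Big(\frac{1+\sigma^2}{n_S}+\frac1{n_T}\Big).$$
*It is attained by a linear predictor whose source stage does not see the target data.*

The original guarantee holds with probability $1-3/d$, while ours is in expectation. Converting ours by Markov's inequality costs a factor $d$. The result is still of no larger order than $d^2(1+\rho^2)\big((1+\sigma^2)/n_S+1/n_T\big)$, and it involves no eigenvalues.

## 5 Related Work

The closest result is the JIT-UDA theorem of Rosenfeld et al. (2022). We know of no later improvement or matching lower bound. Whitening is widely used for adaptation and robustness (Sun et al., 2016; Khazem and Serouis, 2026; Holstege et al., 2026), and Huang et al. (2020) study its sampling noise empirically. Zhou et al. (2026) prove lower bounds for test-time adaptation under a different criterion, the time needed to recover from a shift.

Koltchinskii (2021) estimates linear functionals of smooth functions of a Gaussian covariance efficiently, assuming $d\le n^\alpha$ with $\alpha<1$ and a spectrum bounded above and below. He also identifies $d\asymp\sqrt n$ as the point where plug-in bias begins to dominate. For $\Sigma^{-1/2}$, Theorem 3.1 removes both assumptions and all of the bias. A recent preprint (arXiv:2612.19971) gives an unbiased estimator of the scalar square-root trace in the Fréchet distance by a different construction.

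The sample-split Taylor expansion in (4) follows Koltchinskii and Li (2023), and is related to higher-order influence functions (Robins et al., 2008). Their bounds involve smoothness norms of the functional, which for $\Sigma^{-1/2}$ grow polynomially in $1/\lambda_{\min}$. Lemma B.1 is what replaces this growth by $L$.

The logarithms have known sources in matrix analysis. Triangular truncation has norm of order $\log d$ (Kwapień and Pełczyński, 1970), and Mathias (1997) found this factor in relative perturbations of the square root. An iterated logarithm appears in the operator modulus of continuity of $|x|$ (Aleksandrov and Peller, 2011). Our contribution is to show when such a factor is a statistical necessity and when it is not. The reduction to a triangular model in Theorem 4.1 is in the spirit of James and Stein (1961) and Eaton and Olkin (1987).

## A Proofs of Main Results

### A.1 Notation and standard facts

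Norms are Euclidean or spectral, and $\|\cdot\|_*$ is the nuclear norm. The constants $c,C$ and those hidden in $\lesssim$ are absolute. Both models are rotation invariant, so lower bounds may use any unit vector $\beta$.

Let $\gamma_k=\mathbb E\chi_k$. For $k\ge2$ we have $\gamma_k\gamma_{k-1}=k-1$ and $\mathbb E\chi_k^{-1}=1/\gamma_{k-1}$. Hence $k-1\le\gamma_k^2\le k$.

Centering $m$ Gaussian samples leaves, after a rotation of the rows, $m-1$ independent centered samples that are independent of the sample mean. We also use
$$\frac2\pi\int_0^\infty\frac{dt}{(a^2+t^2)(a'^2+t^2)}=\frac1{aa'(a+a')}\tag{5}$$
and three published facts.

- **Inverse Wishart moments** (von Rosen, 1988). Let $Z$ be a $\nu\times d$ standard Gaussian matrix and $q=\nu-d\ge4$. Then $\mathbb E\Omega(Z)=I$, $\operatorname{Var}\Omega_{jj}=\frac2{q-3}$, and $\operatorname{Var}\Omega_{ij}=\frac{q-1}{q(q-3)}$ for $i\ne j$.
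- **Van Trees inequality** (Gill and Levit, 1995). Give a scalar parameter the *cosine prior* $s^{-1}\cos^2(\pi t/2s)$ on $[-s,s]$. If the Fisher information is at most $J$, the Bayes squared error is at least $1/(J+\pi^2/s^2)$.
- **Covariance concentration** (Vershynin, 2018, Theorem 4.6.1). Let $W$ be the second-moment matrix of $m$ independent isotropic vectors with bounded sub-Gaussian norm, and let $h=(\sqrt d+t)/\sqrt m$. Then $\|W-I\|\le C\max(h,h^2)$ with probability at least $1-2e^{-t^2}$.

### A.2 Proof of Theorem 3.1

The rows of $X+tG$ are $\mathcal N(0,\Sigma+t^2I)$, and the integrand in (2) is positive semidefinite. Tonelli's theorem and (1) give $\mathbb E\hat T=\Sigma^{-1/2}$.

The estimator is orthogonally equivariant, so take $A=\operatorname{diag}(a_j)$ and $X=ZA$, where $Z$ has columns $z_j$. Put $q=\nu-d$ and $r_j=a_j/\sqrt{a_j^2+t^2}$. Column $j$ of $X+tG$ equals $(a_j/r_j)\big(r_jz_j+\sqrt{1-r_j^2}\,g_j\big)$. Therefore
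$$\hat T_{ij}=\frac2\pi\int_0^\infty\frac{r_ir_j}{a_ia_j}\,(\Gamma_t\Omega_{ij})(Z)\,dt,$$
where $\Gamma_t$ is the Mehler operator. It multiplies a Hermite polynomial of degree $k_l$ in each column $l$ by $\prod_lr_l^{k_l}$.

*Off-diagonal entries.* For $i\ne j$, the function $\Omega_{ij}(Z)$ is odd in $z_i$ and in $z_j$. All its Hermite terms thus have $k_i,k_j\ge1$. By (5), passing from $\Omega_{ij}$ to $\hat T_{ij}$ multiplies each coefficient by a number in $[0,1/(a_i+a_j)]$. So
$$\operatorname{Var}\hat T_{ij}\le\frac{q-1}{q(q-3)(a_i+a_j)^2}.\tag{6}$$

*Diagonal entries.* We have $\Omega_{jj}=(q-1)/D$, where $D$ is the squared distance from $z_j$ to the span of the other columns. Given those columns, $D\sim\chi^2_{q+1}$. So $\Omega_{jj}-1$ has conditional mean zero and is even in $z_j$, and all its Hermite terms have $k_j\ge2$. By (5), passing to $a_j\hat T_{jj}-1$ multiplies each coefficient by a number in $[0,1/2]$. Thus
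$$\operatorname{Var}(a_j\hat T_{jj})\le\frac1{2(q-3)}.\tag{7}$$

*Covariances of diagonal entries.* Fix $i\neq j$, and let $D'\sim\chi^2_{q+2}$ be the squared distance from $z_j$ to the span of the columns other than $i,j$. The ratio $D/D'$ is a Beta variable independent of the columns other than $i$. The conditional mean of $\Omega_{jj}$ given those columns is therefore $q/D'$, which has variance $2/(q-2)$.

It follows that the Hermite terms of $\Omega_{jj}$ that involve $z_i$ have total squared norm $\frac2{q-3}-\frac2{q-2}$. Only terms involving both columns contribute to the covariance, so Cauchy–Schwarz gives
$$|\operatorname{Cov}(a_i\hat T_{ii},a_j\hat T_{jj})|\le\frac1{2(q-2)(q-3)}.\tag{8}$$

*Summation.* Flipping the signs of columns shows that the entries above the diagonal are uncorrelated with each other and with the diagonal. Hence
$$\operatorname{Var}(u^\top A\hat Tv)=\sum_{i<j}(a_iu_iv_j+a_ju_jv_i)^2\operatorname{Var}\hat T_{ij}+\operatorname{Var}\Big(\sum_ju_jv_j\,a_j\hat T_{jj}\Big).$$
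We have $(a_iu_iv_j+a_ju_jv_i)^2\le(a_i+a_j)^2(u_i^2v_j^2+u_j^2v_i^2)$ and $2|u_iv_iu_jv_j|\le u_i^2v_j^2+u_j^2v_i^2$. By (6)–(8), the variance is at most
$$\frac1{q-3}\Big[\Big(\frac{q-1}q+\frac1{2(q-2)}\Big)\sum_{i\ne j}u_i^2v_j^2+\frac12\sum_ju_j^2v_j^2\Big].$$
For $q\ge4$ both coefficients inside the bracket are at most one, so the bracket is at most $\|u\|^2\|v\|^2=1$. ∎

### A.3 Proof of Theorem 4.1

Regard the samples and the query as a batch of $N=n+1$ exchangeable points.

**Upper bound.** Let $\bar x$ and $S$ be the mean and centered scatter matrix of the batch. Compute $\hat T$ from $S$, with $\nu=n$. Put $\gamma=\gamma_{n-d+1}$ and predict
$$f(x)=\gamma\,\beta^\top S^{-1/2}(x-\bar x)+\beta^\top\hat T\bar x.$$
By exchangeability, the risk is the expected average squared error over the batch. That error splits orthogonally into a centered part and a mean part:
$$\mathcal R(f)=\frac1N\mathbb E\|\gamma ZAS^{-1/2}\beta-Z\beta\|^2+\mathbb E\big(\bar\epsilon^\top(A\hat T-I)\beta\big)^2.$$
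Here $Z$ is an $n\times d$ standard Gaussian matrix, $S=AZ^\top ZA$, and the latent sample mean $\bar\epsilon$ is independent of $Z$. Since $\mathbb E\|\bar\epsilon\|^2\le\rho^2+d/N$, Theorem 3.1 bounds the second term by $(\rho^2+d/N)/(n-d-3)$.

The expectation in the first term equals $\gamma^2+n-2\gamma\,\beta^\top\mathbb E[S^{1/2}]A^{-1}\beta$. In an eigenbasis of $A$, the matrix $\mathbb ES^{1/2}$ is diagonal by sign symmetry. Jensen's inequality for the spectral measure gives
$$(S^{1/2})_{jj}\ge\big((S^{-1})_{jj}\big)^{-1/2}\sim a_j\chi_{n-d+1}.$$
So $\mathbb E[S^{1/2}]A^{-1}\succeq\gamma I$, and the expectation is at most $n-\gamma^2\le d$.

**Lower bound.** Take $\beta=e_d$ and $b=re_1+te_d$. Here $t$ has the cosine prior on $[-s,s]$, and $r^2+s^2=\rho^2$. Independently, draw $\theta$ uniformly from the ball of radius $R$ in $\mathbb R^{d-1}$. For $\varepsilon<R^{-2}$ the matrix
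$$A=\begin{pmatrix}I&\varepsilon\theta\\ \varepsilon\theta^\top&\varepsilon\end{pmatrix}$$
is positive definite.

Write the $N\times d$ latent matrix as $(E,w)$, where $w$ is its last column. By exchangeability, $N\mathcal R^*_{\rm G}$ is at least the Bayes risk for estimating $w$. After rescaling the last column, the observation is
$$E'=E+\varepsilon w\theta^\top,\qquad y'=E\theta+w.$$

We take two limits. Both use the following fact: if two joint laws of a target and an observation are $o(1)$ apart in total variation, and the targets have bounded fourth moments, then the Bayes risks differ by $o(1)$. To see this, clip the target and the estimator to a large ball.

First let $\varepsilon\to0$. We have $y'-E'\theta=(1-\varepsilon\|\theta\|^2)w$, so we may replace the target by $y'-E'\theta$. The joint density of $(\theta,E',y')$ converges pointwise, hence in total variation. This reduces the problem to estimating $w$ from $(E,E\theta+w)$.

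Next let $R\to\infty$, and let $P$ project onto the column span of $E$. Write $Pw=E\theta_0$. Shifting a uniform point of the ball by $\theta_0$ changes its law by $o(1)$ in total variation. We may therefore replace $P(E\theta+w)$ by $E\theta$, which carries no information about $w$. What remains is to estimate $w$ from $(E,P^\perp w)$.

Write $w=z_d+t\mathbf 1$ and $\omega=\|P^\perp\mathbf 1\|^2$. Given $E$, the vector $Pz_d$ is independent of $t$ and of the observation, and it contributes $d-1$ to the risk. The observation has Fisher information $\omega$ about $t$, and $\|P\mathbf 1\|^2=N-\omega$. The van Trees and Jensen inequalities give
$$N\mathcal R^*_{\rm G}\ge d-1+\mathbb E\frac{N-\omega}{\omega+\pi^2/s^2}\ge d-2+\frac N{\mathbb E\omega+\pi^2/s^2}.$$

The first column of $E$ is $z_1+r\mathbf 1$, so $r^2\omega=\|P^\perp z_1\|^2$. This is at most the squared distance from $z_1$ to the span of the other $d-2$ columns. Hence $\mathbb E\omega\le(N-d+2)/r^2$. Optimizing over $r^2+s^2=\rho^2$ gives the stated bound. If $\rho=0$, the term $d-1$ alone suffices.

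Finally, if $N\le d-1$, then $P=I$ and the limiting observation is independent of $w$. Taking $r=0$ and $t=\pm\rho$ with equal probability gives $\mathcal R^*_{\rm G}\ge1+\rho^2$. ∎

### A.4 Proof of Proposition 4.2

Take $\beta=e_1$, $b=\rho e_1$ and $A=\operatorname{diag}(a,1,\dots,1)$. Write $S=AWA$, where $W$ is standard Wishart with $n-1$ degrees of freedom. The risk is at least the squared mean error, which is $\rho^2(\alpha h(a)-1)^2$ with $h(a)=\mathbb E\,a(S^{-1/2})_{11}$.

The variable $a(S^{-1/2})_{11}$ is dominated by $\sqrt{(W^{-1})_{11}}\sim1/\chi_{n-d}$, which is integrable. As $a\to0$ it converges to this bound, because $a^2S^{-1}\to(W^{-1})_{11}e_1e_1^\top$.

As $a\to\infty$, the top eigenvalue of $S$ is $(1+o(1))a^2W_{11}$, with eigenvector $e_1+O(1/a)$. The other eigenvalues stay above $\lambda_{\min}(W)$, and their eigenvectors have first coordinate $O(1/a)$. Thus $a(S^{-1/2})_{11}\to W_{11}^{-1/2}\sim1/\chi_{n-1}$.

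The two limits of $h$ are therefore $1/\gamma_{n-d-1}$ and $1/\gamma_{n-2}$. For every $\alpha$,
$$\sup_a|\alpha h(a)-1|\ge\frac{\gamma_{n-2}-\gamma_{n-d-1}}{\gamma_{n-2}+\gamma_{n-d-1}}\ge\frac{\gamma_{n-2}^2-\gamma_{n-d-1}^2}{4n}\ge\frac{d-2}{4n}.\qquad∎$$

### A.5 Proof of Theorem 4.3

Let $\Lambda=C_0L\ge1$ be as in Lemma B.1.

**Upper bound.** Set $\delta=1/(10\Lambda^2)$. The paired differences have the form $Aw_i$, where the $w_i$ are independent, centered, isotropic and sub-Gaussian.

Write $A_0^2=AWA$ and $H=A_0^{-1}\Sigma A_0^{-1}-I$. The matrix $I+H$ has the same spectrum as $W^{-1}$. By covariance concentration and the condition on $n$, the event
$$\mathcal G=\{\|H\|\le\delta/2,\ \operatorname{cond}(A_0^2)\le3\kappa\}$$
has probability at least $1-n^{-2}$. Condition on a pilot in $\mathcal G$. Each $\hat H_{k,l}$ is unbiased for $H$ and uses $\gtrsim n/k$ samples. Covariance concentration and $n\ge CdL^4\log n$ then give $\mathbb E\|\hat H_{k,l}\|^2\le\delta^2$.

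Let $B$ be symmetric. Diagonalizing $B$ and using bounded fourth moments in each eigendirection gives
$$\operatorname{Var}\langle B,\hat H_{k,l}\rangle\lesssim k\|B\|_*^2/n.\tag{9}$$

Fix a unit vector $u$ and put $\Phi_k=u^\top M_k(\hat H_{k,1},\dots,\hat H_{k,k})\beta$. The blocks are independent, so $\mathbb E\Phi_k=u^\top M_k(H,\dots,H)\beta$. With all blocks except block $l$ fixed, $\Phi_k=\langle B,\hat H_{k,l}\rangle$ for a symmetric $B$. By Lemma B.1 and duality,
$$\|B\|_*\le\Lambda^k\prod_{l'\ne l}\|\hat H_{k,l'}\|.$$
The Efron–Stein inequality and (9) yield
$$\operatorname{Var}\Phi_k\lesssim k^2\Lambda^{2k}\delta^{2(k-1)}/n.$$
For $k\ge2$ we have $\Lambda^k\delta^{k-1}\le10^{-(k-1)}$. The standard deviations of these terms therefore sum to $O(n^{-1/2})$. The terms of (3) beyond $K$ contribute a bias of at most $\sum_{k>K}(\Lambda\delta)^k\le1/n$.

The first-order term has variance $O(\Lambda^2/n)$. If $u$ is an eigenvector of $A_0$ with eigenvalue $a$, then (10) gives
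$$\Phi_1=-u^\top\hat H_{1,1}\,a(aI+A_0)^{-1}\beta.$$
This is a rank-one functional of norm at most one, so its variance is $O(1/n)$.

Let $\Delta=A_0(\tilde T-A^{-1})$. We have shown that $\mathbb E(u^\top\Delta\beta)^2\lesssim\Lambda^2/n$ for every unit $u$. Summing over an eigenbasis of $A_0$ also gives $\mathbb E\|\Delta\beta\|^2\lesssim d/n$. The unclipped error is $(A_0^{-1}x)^\top\Delta\beta$. The vector $A_0^{-1}x$ has covariance $I+H\preceq2I$ and mean of norm at most $\sqrt2\rho$. So the conditional risk before clipping is $O((d+\rho^2L^2)/n)$.

Clipping is 1-Lipschitz, and it changes the target by at most $(|\beta^\top z|-\sqrt n)_+$, whose second moment is $O(1/n)$. The complement of $\mathcal G$ contributes $O((\rho^2+n)/n^2)$. This proves the upper bound.

For Remark 4.4, note that (10) writes $\Phi_1$ as $\langle B,\hat H_{1,1}\rangle$ with $\|B\|_F\le1$. With independent coordinates, quadratic forms in $w_i$ have variance bounded by a constant times their squared Frobenius norm. So $\operatorname{Var}\Phi_1\lesssim1/n$ for every $u$.

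**Lower bound of order $(d+\rho^2)/n$.** Take $\beta=e_d$ and Gaussian features with mean $\rho e_1/2$. Let
$$A_\theta^{-1}=I+\theta e_d^\top+e_d\theta^\top,\qquad\theta\perp e_d,\quad\|\theta\|\le1/4.$$
These instances have $\operatorname{cond}(\Sigma)\le4$ and $\|b\|\le\rho$, and their targets are $f_\theta(x)=x_d+\theta^\top x$. The KL divergence between two of them is $O(\|\theta-\theta'\|^2)$, while
$$\mathbb E_\theta(f_\theta-f_{\theta'})^2\ge\tfrac12\|\theta-\theta'\|^2+\tfrac14\rho^2(\theta_1-\theta_1')^2.$$

By Lemma B.2, the standard testing reductions apply (Tsybakov, 2009, Chapter 2). Le Cam's method with $\theta=\pm ce_1/\sqrt n$ gives a lower bound of order $(1+\rho^2)/n$. For $d\ge9$, Fano's method on a Varshamov–Gilbert packing of $\{\pm c/\sqrt n\}^{d-1}$ gives order $d/n$.

**Lower bound of order $\rho^2L^2/n$.** Let $m=\min\{\lfloor d/2\rfloor,\lfloor\log_4\kappa\rfloor\}$. If $m<2$, then $L=O(1)$ and we are done. Otherwise $L\asymp\log m$.

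Let $A_0$ be diagonal, with the entries $(2,4,\dots,2^m)$ listed twice and any remaining entries equal to $2$. On the first $2m$ coordinates set
$$H=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},\qquad F_{ij}=\frac{1}{\pi(i-j)}\ \ (i\ne j),\qquad F_{ii}=0,$$
and pad with zeros. Hilbert's inequality gives $\|H\|\le1$.

Let $u$ and $\beta$ be the normalized all-ones vectors of the first and second block. By (10),
$$-u^\top M_1(H)\beta=\frac1{\pi m}\sum_{i>j}\frac{2^i-2^j}{2^i+2^j}\cdot\frac1{i-j}\ge\frac1{3\pi m}\sum_{s=1}^{m-1}\frac{m-s}s\gtrsim L.$$

For $\varepsilon\in\{0,\,1/(2\sqrt n)\}$, let $P_\varepsilon$ be the law of $x=A_0w+\mu$, where $\mu=\rho A_0u/2$ and
$$w\sim\tfrac{1+\varepsilon}2\,\mathcal N(0,I+H/2)+\tfrac{1-\varepsilon}2\,\mathcal N(0,I-H/2).$$
Its covariance is $A_\varepsilon^2=A_0(I+\varepsilon H/2)A_0$, whose condition number is at most $4^m\le\kappa$. Since $\|A_\varepsilon^{-1}A_0\|^2\le2$, the isotropic latent $z=A_\varepsilon^{-1}A_0w$ has variance proxy at most $3$, and $\|A_\varepsilon^{-1}\mu\|\le\rho$. Both laws therefore belong to the model.

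Now take $\varepsilon=1/(2\sqrt n)$. Revealing the mixture component can only increase the divergence, so $n\,\mathrm{KL}(P_\varepsilon\|P_0)\le n\varepsilon^2=1/4$. By (3) and Lemma B.1, the two targets differ at the common mean by
$$\big|\mu^\top(A_\varepsilon^{-1}-A_0^{-1})\beta\big|\ge\frac\rho2\Big(\frac\varepsilon2|u^\top M_1(H)\beta|-\Lambda^2\varepsilon^2\Big)\gtrsim\frac{\rho L}{\sqrt n}.$$
The last step uses $n\ge CL^4$. The difference of the targets is linear, so its second moment is at least the square of this quantity. Lemma B.2 and Le Cam's method finish the proof. ∎

### A.6 Proof of Theorem 4.6

**Upper bound.** Split the source into two halves, each with $\nu=\lfloor n_S/2\rfloor-1$ degrees of freedom after centering. Then $\nu-d-3\ge n_S/4$. Compute $\hat T_S$ from the first half.

On the second half, the sample cross-covariance of $x$ and $y$ equals $A_Sg$, where
$$\mathbb Eg=\beta,\qquad\operatorname{Cov}g=\frac{(\|\beta\|^2+\sigma^2)I+\beta\beta^\top}{\nu}\preceq\frac{2+\sigma^2}\nu I.$$
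The estimator $\hat\beta=\hat T_SA_Sg$ is unbiased. For unit $v$, Theorem 3.1 and the law of total variance give
$$\operatorname{Var}(v^\top\hat\beta)\le\frac{1+d(2+\sigma^2)/\nu}{\nu-d-3}+\frac{2+\sigma^2}\nu\le\frac{4(3+\sigma^2)}{n_S}=:V.$$

On the target, predict $\hat\beta^\top\hat T_Tx=w^\top\epsilon$, where $w=A_T\hat T_T\hat\beta$. The same argument shows that $\mathbb Ew=\beta$ and
$$\operatorname{Cov}w\preceq\Big(V+\frac{1+dV}{n_T-d-4}\Big)I\preceq\frac43\Big(V+\frac1{n_T}\Big)I.$$
The risk is $\operatorname{tr}\big[(I+b_Tb_T^\top)\operatorname{Cov}w\big]$, which gives the claimed bound.

**Lower bound.** Revealing $\beta$ and applying Theorem 4.1 gives the $n_T$ term.

For the $n_S$ term, reveal $A_T=I$, $b_T=\rho e_1$ and $b_S=0$. Projecting a predictor onto linear functions under the known target law cannot increase its risk. It thus suffices to bound
$$\mathbb E\|\hat\beta-\beta\|^2+\rho^2\,\mathbb E(\hat\beta_1-\beta_1)^2$$
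from below.

Let $\beta=\theta+e_d/2$ with $\theta\perp e_d$. Give the coordinates of $\theta$ independent cosine priors with $s=1/(4\sqrt d)$, so that $\|\theta\|\le1/4$. Consider two submodels.

1. If $A_S=I$, each sample has Fisher information $\sigma^{-2}$ about each $\theta_i$.
2. If $A_S=\frac12I+\theta e_d^\top+e_d\theta^\top$, then $y=x_d+\eta$ and the labels are uninformative. Writing $\dot A$ for the derivative in $\theta_i$, the information per sample is $\frac12\|A_S^{-1}\dot A+\dot AA_S^{-1}\|_F^2\le64$.

In one of the two, the information is at most $65/(1+\sigma^2)$. Applying van Trees to each coordinate bounds the risk below by
$$\frac{d-1+\rho^2}{65n_S/(1+\sigma^2)+16\pi^2d}\gtrsim\frac{(1+\sigma^2)(d+\rho^2)}{n_S}.\qquad∎$$

## B Technical Lemmas

**Lemma B.1.** *There is an absolute constant $C_0\ge1$ such that, with $\Lambda=C_0L$, the following holds whenever $\operatorname{cond}(A_0^2)\le3\kappa$. For all $k\ge1$ and all $H_1,\dots,H_k$,*
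$$\|M_k(H_1,\dots,H_k)\|\le\Lambda^k\prod_l\|H_l\|.$$
*Moreover, in an eigenbasis of $A_0$ with eigenvalues $a_i$,*
$$M_1(H)_{ij}=-\frac{a_i}{a_i+a_j}H_{ij}.\tag{10}$$

*Proof.* Formula (10) follows from (5).

Say that a kernel on $\operatorname{spec}(A_0)\times(0,\infty)$ has *cost* $\lambda$ if it equals $\lambda\,\mathbb E[\phi(a)\psi(t)]$ for random complex functions with $|\phi|,|\psi|\le1$. Costs add under sums and are preserved by averaging. We show that $r(a,t)=a^2/(a^2+t^2)$ has cost $O(L)$.

Round $a$ down to $\tilde a=e^{\lfloor\log a\rfloor}$. The number $m$ of distinct rounded eigenvalues is at most $\min\{d,\,2+\frac12\log(3\kappa)\}$. Index them by $i=0,\dots,m-1$ in decreasing order.

*The rounded kernel.* Let $\xi>0$ have distribution function $y^2/(1+y^2)$, so that $r(\tilde a,t)=\mathbb P(\tilde a\ge t\xi)$. For fixed $\xi$ this event is $\{i<j\}$, where $j\in\{0,\dots,m\}$ counts the rounded values that are at least $t\xi$.

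Split $\mathbf 1\{i<j\}$ according to the most significant binary digit at which $i$ and $j$ differ. This gives $\lceil\log_2(m+1)\rceil$ terms of the form
$$\mathbf 1\{\text{higher digits agree}\}\cdot\mathbf 1\{i\text{ has digit }0\}\cdot\mathbf 1\{j\text{ has digit }1\}.$$
Each term has cost one. Indeed, assign an independent random sign to every prefix; the first factor is then the expected product of the two signs. So $r(\tilde a,t)$ has cost $\lceil\log_2(m+1)\rceil$.

*The rounding error.* We have $r(a,t)=s(\log a-\log t)$ with $s(y)=1/(1+e^{-2y})$. Since $\operatorname{sech}$ is a characteristic function, $s'(y)=\frac12\operatorname{sech}^2y=\frac12\mathbb Ee^{\mathrm i\zeta y}$ for some random variable $\zeta$. Let $\tau(a)=\log(a/\tilde a)\in[0,1)$, and let $U$ be uniform on $[0,1]$. Then
$$r(a,t)-r(\tilde a,t)=\tfrac12\,\mathbb E\big[\tau(a)e^{\mathrm i\zeta(\log\tilde a+U\tau(a))}\cdot e^{-\mathrm i\zeta\log t}\big],$$
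which has cost $1/2$.

*Conclusion.* We obtain $R_t=\lambda\,\mathbb E[\phi(A_0)\psi(t)]$ with $\lambda\le C_0L$. Inserting independent copies of $(\phi,\psi)$ gives
$$M_k=(-\lambda)^k\,\mathbb E\Big[\phi_1(A_0)H_1\cdots\phi_k(A_0)H_k\cdot\frac2\pi\int_0^\infty\prod_l\psi_l(t)\,S_t\,dt\Big].$$
The matrices $S_t$ are simultaneously diagonal and nonnegative, and $\frac2\pi\int_0^\infty S_t\,dt=I$. The last factor therefore has norm at most one, as does each $\phi_l(A_0)$. ∎

**Lemma B.2.** *Consider two instances of the sub-Gaussian model, with feature laws $P,P'$ and targets $f_P,f_{P'}$. If $\mathrm{TV}(P,P')$ is below an absolute constant, then every function $f$ satisfies*
$$\mathbb E_P(f-f_P)^2+\mathbb E_{P'}(f-f_{P'})^2\ge\tfrac14\,\mathbb E_P(f_P-f_{P'})^2.$$

*Proof.* Let $g=f_P-f_{P'}$. The left side is at least $\frac12\int g^2\,d(P\wedge P')$. By Cauchy–Schwarz,
$$\int g^2\,d(P\wedge P')\ge\mathbb E_Pg^2-\sqrt{\mathrm{TV}(P,P')\,\mathbb E_Pg^4}.$$
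Under $P$, the function $g$ is affine in an isotropic sub-Gaussian vector, so $\mathbb E_Pg^4\le C(\mathbb E_Pg^2)^2$. The claim follows once $\mathrm{TV}(P,P')\le1/(4C)$. ∎

In both applications in Section A.5, the total variation condition follows from Pinsker's inequality, since the one-sample KL divergences are $O(d/n)$.
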